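# Hardness of Undirected Planted Clique for Graph Neural Networks through Node Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) can learn to find large cliques hidden in random graphs, but little is proved about when they must fail. We approach this question through the entropy of node states. Consider any network in which a node computes its state from its own edges and the earlier states of all nodes, with arbitrary aggregation and readout. We show that its advantage in detecting a $k$-vertex pattern planted in the undirected graph $G(n,1/2)$ is $O\big((k^3(\bar H+\log n)/\sqrt n)^{1/6}\big)$, where $\bar H$ is the average entropy per node. Detecting a clique of size $k\le n^{1/6-\varepsilon}$ therefore takes $\Omega(\sqrt n/k^3)$ bits per node, at any depth. The same bound holds in the broadcast congested clique. This answers the question of Chen and Grossman (2019), who proved a polynomial lower bound for directed graphs and asked for an extension to undirected ones. Clique sizes between $n^{1/6}$ and $\sqrt n$ remain open.

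## 1 Introduction

Planted clique is a standard example of a gap between what data determine and what an efficient learner can extract. A clique of size $3\log_2 n$ planted in $G(n,1/2)$ is statistically detectable, yet known efficient methods need size of order $\sqrt n$. These include message passing (Deshpande & Montanari, 2015) and trained GNNs (Levinas & Louzoun, 2022). One might hope that better aggregation, node identifiers or global attention would close the gap.

To exclude all such designs at once, one needs a lower bound that lets each node compute an arbitrary function of its edges. Chen and Grossman (2019) proved one for *directed* graphs, where the rows of the adjacency matrix are independent. In an undirected graph every two rows share an entry. Conditioning on the node states can then couple all the rows, and their argument no longer applies. They list the undirected case as an open problem in their Section 9.

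We resolve it for cliques of polynomial size. Our viewpoint resembles that of Li, Kim and Wang (2024). To study generalization, they pass from a GNN to a discrete representation that determines its output, the vector of homomorphism counts. They then use data processing, and compare the entropies of patterns by Shearer's lemma. We study detection, with the node states as the representation. Shearer's lemma shows that low-entropy states say little about a random edge. Our main work is to turn this into a statement about all edges of a planted pattern at once. The result covers:

- **Message-passing GNNs** with any aggregator, including recurrent, order-statistic and hash-based ones.
- **GNNs with identifiers or random features.**
- **Graph transformers** with node tokens and adjacency-dependent attention, and networks with virtual nodes.

The contributions are as follows.

- We bound the advantage of every such network by the entropy of its node states, for graph-level detection and node-level recovery.
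- We obtain what is, to our knowledge, the first polynomial lower bound for undirected planted clique in the broadcast congested clique.

## 2 Related Work

**Planted Clique Lower Bounds.** Unconditional bounds are known for statistical queries on a bipartite variant (Feldman et al., 2017) and for sum-of-squares relaxations (Barak et al., 2019). Rácz and Schiffer (2020) determine the edge-query complexity up to logarithms. Rashtchian et al. (2021) show that $\tilde\Omega(n^2/k^4)$ linear queries are necessary. For linear aggregation their bound reaches larger cliques than ours, but it does not allow arbitrary functions of a row. Garg et al. (2026) prove streaming memory bounds for planted bicliques. The closest work is Chen and Grossman (2019), which treats directed cliques of size up to $n^{1/4-\varepsilon}$.

**Communication Limits of GNNs.** Loukas (2020) transfers lower bounds from distributed computing to GNNs, and Drucker et al. (2014) bound subgraph detection by broadcast. These results use specially constructed graphs. Lower bounds that treat shared edges directly include Nelson and Yu (2019) for one round and Assadi et al. (2022) for few rounds. Our bound concerns the standard planted distribution and any number of rounds.

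**Entropy and Resampling.** Li et al. (2024) also view GNNs through entropy. Our proof borrows three devices from other work. Hiding a random number of variables, so that information increments telescope, comes from the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Our weighted runs are a form of annealed importance sampling (Neal, 2001). Our comparison of two runs is a Hellinger-process argument (Jacod & Shiryaev, 2003).

## 3 Preliminaries

### 3.1 Graphs and Planted Patterns

A graph on $[n]$ is a vector $x\in\{\pm1\}^{\binom{[n]}2}$, with $+1$ for an edge. The *row* $x_{v\cdot}$ lists the entries incident to $v$. The uniform law $G(n,1/2)$ is denoted $P_0$.

Let $F$ be a graph on $[k]$. To sample from $P_F$, draw $x\sim P_0$, choose distinct nodes $s_1,\dots,s_k$ uniformly, and overwrite the entries among them so that they induce $F$. The case $F=K_k$ is planted clique. Logarithms are natural unless marked.

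### 3.2 Broadcast GNNs as a Common Framework

**Definition 3.1 (Broadcast GNN).** A broadcast GNN has a random seed independent of the graph. In layers $l=1,\dots,L$ it computes states in a countable set,
$$h_v^{(l)}=f_{v,l}\big(x_{v\cdot},\ \Pi^{<l},\ \text{seed}\big),$$
where $\Pi^{<l}$ lists all states of all earlier layers and the $f_{v,l}$ are arbitrary. The *transcript* $\Pi$ lists all states. The output is any function of $\Pi$ and the seed.

The row of $v$ identifies its neighbours, so any aggregation of their states has this form. Initial features independent of the graph belong to the seed. Only stored states must be discrete, and arithmetic within a layer may be exact.

**Definition 3.2 (Node Entropy).** With $x\sim P_0$, let
$$H_v=\sum_{l=1}^L \mathrm H\big(h_v^{(l)}\mid \Pi^{<l},\text{seed}\big),\qquad \bar H=\frac1n\sum_v H_v .$$

A network of depth $L$, width $d$ and $b$-bit precision has $\bar H\le Ldb$.

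## 4 Detection Bounds through Entropy

**Analysis Setup.** A classifier receives one graph, drawn from $P_0$ or $P_F$ with equal probability. Let $\operatorname{Adv}(F)$ be the total variation distance between the two laws of $(\text{seed},\Pi)$. By data processing, every readout errs with probability at least $(1-\operatorname{Adv}(F))/2$. Throughout, $C$ and $c$ are positive absolute constants. Proofs are in Appendix B.

### 4.1 Graph-level Bound by Node Entropy

**Theorem 4.1 (Bound for Detection).** *For every broadcast GNN and every graph $F$ on $k$ vertices, $2\le k\le n$,*
$$\operatorname{Adv}(F)\le C\left(\frac{k^3(\bar H+\log n)}{\sqrt n}\right)^{1/6}.$$

The proof plants $F$ in a uniform graph while keeping the transcript fixed. One edge can be planted by resampling a small region around it. This step cannot simply be repeated, because a partly planted graph reveals where the pattern is.

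We instead resample all regions in parallel, each according to the original graph. The discrepancy between this and sequential resampling is a product of local terms. Each term involves the planted edges at only two vertices of $F$. Those edges form two stars, which are statistically invisible, so the entropy bounds under $P_0$ apply to every term.

### 4.2 Extending to Node-level Recovery

**Corollary 4.2 (Bound for Recovery).** *Suppose a broadcast GNN labels a set $\hat S$ of nodes. Under $P_{K_k}$, the probability that $\hat S$ is the planted clique is at most*
$$C\left(\frac{k^3(\bar H+\log n)}{\sqrt n}\right)^{1/6}+\binom nk2^{-\binom k2}.$$

The last term tends to zero when $k\ge3\log_2 n$.

## 5 Implications

### 5.1 Implication for Network Size and Communication

In the broadcast congested clique, each of $n$ processors knows one row. In each round, each processor broadcasts $b$ bits to all the others.

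**Corollary 5.1.** *Fix $\varepsilon>0$ and let $2\le k\le n^{1/6-\varepsilon}$. The following hold for detecting an undirected planted $k$-clique.*

1. *A broadcast GNN with error at most $1/3$ has $Ldb=\Omega(\sqrt n/k^3)$.*
2. *A randomized $R$-round protocol with error at most $1/3$ has $Rb=\Omega(\sqrt n/k^3)$.*
3. *If $Ldb$ or $Rb$ is $n^{o(1)}$, the error is at least $1/2-n^{-\varepsilon/2+o(1)}$.*

These statements hold for every choice of weights, so further training cannot help. Conversely, for $k\ge C\log n$ it suffices to inspect an induced subgraph on $O((n/k)\log n)$ nodes (Rácz & Schiffer, 2020). This takes one layer with that many bits per node. The required number of bits per node is thus $n^{\Theta(1)}$ for $C\log n\le k\le n^{1/6-\varepsilon}$.

### 5.2 Implication for Colour Refinement

Exact Weisfeiler–Leman colours determine almost every graph (Babai et al., 1980). Randomly hashing them to $O(\log n)$ bits per iteration preserves the colour classes with high probability. Yet by Theorem 4.1, polylogarithmically many iterations of hashed colours cannot reveal a clique of size $n^{1/6-\varepsilon}$ to any readout. The ability to tell two graphs apart does not imply the ability to classify them.

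## 6 Conclusion

Node entropy limits which planted patterns a GNN can detect, even when each edge is seen by both endpoints and aggregation is unrestricted. This yields polynomial lower bounds for undirected planted clique. We do not claim that the exponent $1/6$ is optimal. Counting edges succeeds at $k=C\sqrt n$, and the intermediate range is open. Networks that store states on pairs of nodes, or that receive precomputed counts of cyclic patterns, lie outside our model.

## References

- Assadi, S., Kol, G., Zhang, Z. Rounds vs communication tradeoffs for maximal independent sets. FOCS, 2022.
- Babai, L., Erdős, P., Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- Chen, L., Grossman, O. Broadcast congested clique: planted cliques and pseudorandom generators. arXiv:1905.07780, 2019.
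- Deshpande, Y., Montanari, A. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.
- Drucker, A., Kuhn, F., Oshman, R. On the power of the congested clique model. PODC, 2014.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- Garg, S., Hastings, J., Pabbaraju, C., Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- Jacod, J., Shiryaev, A. *Limit Theorems for Stochastic Processes*. Springer, 2003.
- Levinas, I., Louzoun, Y. Planted dense subgraphs in dense random graphs can be recovered using graph-based machine learning. arXiv:2201.01825, 2022.
- Li, S., Kim, D., Wang, Q. Generalization of graph neural networks through the lens of homomorphism. arXiv:2403.06079, 2024.
- Loukas, A. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
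- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Neal, R. Annealed importance sampling. *Stat. Comput.*, 2001.
- Nelson, J., Yu, H. Optimal lower bounds for distributed and streaming spanning forest computation. SODA, 2019.
- Rácz, M., Schiffer, B. Finding a planted clique by adaptive probing. *ALEA*, 2020.
- Raghavendra, P., Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- Rashtchian, C., Woodruff, D., Ye, P., Zhu, H. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.

## A Notations

| Symbol | Meaning |
|---|---|
| $\mathcal E$ | the pairs of $[k]$, listed in a fixed order |
| $\sigma_e$ | $+1$ if $e$ is an edge of $F$, and $-1$ otherwise |
| $\partial a$ | the sublist of $\mathcal E$ of pairs containing $a$ |
| star prefix | an initial segment of some $\partial a$ |
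| $IJ$ | the concatenation of two lists |
| $J_{<e}$ | the part of the list $J$ before $e$ |
| $\operatorname{He}^2(P,Q)$ | $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ |
| $\mathbb E[X;\mathcal A]$ | $\mathbb E[X\mathbf 1_{\mathcal A}]$ |

## B Proofs

### B.1 Standard Inequalities

We use $\operatorname{He}^2\le D_{KL}$ and the following facts.

- **Shearer and Pinsker.** If a law $\nu$ on $\{\pm1\}^D$ has coordinate means $\theta_i$, then $\sum_i\theta_i^2\le2D_{KL}(\nu\,\|\,\text{uniform})$. This is Shearer's lemma for singletons followed by Pinsker's inequality; compare Lemma 1.10 of Chen and Grossman (2019).
- **Hoeffding.** A centred variable $X$ with values in an interval of length $a$ has $\mathbb E\exp(\lambda X)\le\exp(\lambda^2a^2/8)$.
- **Doob.** A martingale satisfies $\mathbb E\max_{t\le T}M_t^2\le4\,\mathbb EM_T^2$.

The bound in Theorem 4.1 is concave in $\bar H$, so we may fix the seed. Put
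$$B=\bar H+\log n,\qquad m=\lfloor\sqrt{n/2}/k\rfloor,\qquad r=km,\qquad \eta=\frac{k^2B}{m}=\frac{k^3B}{r}.$$
We may assume that $k^3B/\sqrt n$ is below a small constant, as otherwise the theorem is trivial. Then $\eta\le3k^3B/\sqrt n$ is small, and $m\ge C_0k^2\log n$ for a constant $C_0$ as large as we wish.

### B.2 The Entropy of a Node's Constraint

For an array $\pi$ of states, let $\chi_v(\pi,x)=1$ if, in every layer, the state of $v$ in $\pi$ is the one it computes from $x_{v\cdot}$ and the earlier layers of $\pi$. Otherwise let $\chi_v=0$. Then $\chi_v$ depends on $x$ only through $x_{v\cdot}$, and
$$\mathbf 1[\Pi(x)=\pi]=\prod_v\chi_v(\pi,x).$$

**Lemma B.1.** *Fix a set $D$ of node pairs and a set $U$ of nodes, and let $x\sim P_0$. Given $\pi=\Pi(x)$ and the entries outside $D$, let $\mu_U$ be uniform on the assignments to $D$ with $\chi_v=1$ for all $v\notin U$. Then*
$$\mathbb E\,D_{KL}(\mu_\varnothing\|\mu_U)\le\sum_{v\in U}H_v.$$

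*Proof.* Let $q_{v,l}$ be the conditional law of $h_v^{(l)}$ given $\Pi^{<l}$ under $P_0$, extended arbitrarily to impossible histories. Put $q_U(\pi)=\prod_{v\in U}\prod_l q_{v,l}(\pi_v^{(l)}\mid\pi^{<l})$. For every $x$,
$$\sum_\pi q_U(\pi)\prod_{v\notin U}\chi_v(\pi,x)=1,$$
because this is the total probability of a run in which the nodes of $U$ draw their states from $q$.

Fix the entries outside $D$, and let $Z_U(\pi)$ count the assignments to $D$ with $\chi_v=1$ for all $v\notin U$. Then $\sum_\pi q_UZ_U=2^{|D|}$, while $\pi$ has conditional probability $Z_\varnothing(\pi)/2^{|D|}$. Hence $\mathbb E[q_UZ_U/Z_\varnothing]\le1$. By Jensen's inequality,
$$\mathbb E\,D_{KL}(\mu_\varnothing\|\mu_U)=\mathbb E\log\frac{Z_U}{Z_\varnothing}\le-\mathbb E\log q_U=\sum_{v\in U}H_v.\qquad\square$$

### B.3 Layout and Resampling

**Layout.** Draw $r_1,\dots,r_k$ independently and uniformly from $[r]$. Then choose the following, pairwise disjoint and uniformly at random:

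- host nodes $s_1,\dots,s_k$;
- a set $A_e$ of $m-1$ nodes for each $e\in\mathcal E$;
- for each $a\in[k]$, a sequence of $r_a$ private sets of $m$ nodes.

This uses at most $2k^2m^2\le n$ nodes. Call the result $\Lambda$. It is independent of $x\sim P_0$.

A *petal at $a$* consists of $s_a$ and $m$ other nodes. Each private set of $a$ forms a *private petal* with $s_a$. For $e=ab$, the *region* $R_e=A_e\cup\{s_a,s_b\}$ is a petal at both $a$ and $b$.

Let $y_e$ be the block of entries of $x$ inside $R_e$. Let $p_a$ be the block of entries that lie inside a single private petal of $a$. All these blocks are disjoint. We abbreviate the entry $x_{s_as_b}$ of $y_e$ to $x_e$.

**Kernels.** Fix $\Lambda$. A *configuration* $\xi$ consists of an array $\pi$ and values for all entries outside $p_1,\dots,p_k$. A graph gives the configuration $\xi(x)$, with $\pi=\Pi(x)$. A value of a block is *admissible* if $\chi_v=1$ at every node incident to that block.

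For $e=ab$, define a law $K_e(\xi)$ on values of $y_e$ as follows. Draw $p_a$ and $p_b$ independently and uniformly among their admissible values. Then draw $y_e$ uniformly among its admissible values. If any draw could meet an empty set, let $K_e(\xi)$ be the point mass at the current $y_e$. This exception never occurs for $\xi(x)$.

The construction has two properties.

**(K1)** $K_e(\xi)$ does not depend on $y_f$ when $f\cap e=\varnothing$.

**(K2)** Given $\xi(x)$, the blocks $p_a$ are independent and uniform on their admissible values, since no node is incident to two of them. Let $\nu_e(x)$ be the conditional law of $y_e$ given $\Pi$ and all other entries. Then
$$K_e(\xi(x))=\mathbb E[\nu_e\mid\xi(x)]=\mathbb E[\nu_e\mid\Pi,\text{ entries outside }p_a,p_b].$$

Let $\beta_e(\xi)$ be the mean of $\sigma_ex_e$ under $K_e(\xi)$. Let $Q_e(\xi)$ be $K_e(\xi)$ conditioned on $x_e=\sigma_e$, or a fixed point mass if $\beta_e=-1$. Thus
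$$(1+\beta_e)\,Q_e=(1+\sigma_ex_e)\,K_e. \tag{1}$$
For laws $K,K'$ on $y_e$ under which $\sigma_ex_e$ has means $\beta,\beta'$, put
$$d(K,K')=\min\{1,\ \operatorname{He}^2(K,K')+m(\beta-\beta')^2\}.$$
Its square root is a metric. Write $d_e(\xi,\xi')=d(K_e(\xi),K_e(\xi'))$.

**Runs.** Start from $\xi=\xi(x)$ with $x\sim P_0$. We will draw new values $Y_e$ for all regions. For a list $J$ of distinct pairs, $\xi^J$ denotes $\xi$ with $y_e$ replaced by $Y_e$ for $e\in J$. The array $\pi$ never changes.

Under $\mathbb P_J$, draw $Y_e\sim Q_e(\xi^{J_{<e}})$ successively for $e\in J$, and draw every other $Y_e$ independently from $Q_e(\xi)$. The *parallel run* is $\mathbb P=\mathbb P_\varnothing$. All these laws include the randomness of $\Lambda$. Define
$$\ell_J=\prod_{e\in J}\frac{Q_e(\xi^{J_{<e}})(Y_e)}{Q_e(\xi)(Y_e)},\qquad W_J=\prod_{e\in J}\big(1+\beta_e(\xi^{J_{<e}})\big),\qquad w_J=\prod_{e\in J}\big(1+\beta_e(\xi)\big).$$
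For every nonnegative function $\varphi$ of the run,
$$\mathbb E[\ell_J\varphi]\le\mathbb E_J[\varphi]. \tag{2}$$

**Lemma B.2 (Planting).** *For every list $J$ and every function $\varphi$,*
$$\mathbb E_J\big[W_J\,\varphi(\Lambda,\xi^J)\big]=\mathbb E\Big[\prod_{e\in J}(1+\sigma_ex_e)\ \varphi(\Lambda,\xi(x))\Big].$$

*Proof.* Fix $\Lambda$. Redrawing $y_e$ from $\nu_e$ preserves $P_0$, the transcript, and every $x_f$ with $f\ne e$. By (K2), a step of $K_e$ therefore preserves the law of $\xi(x)$ weighted by $\prod_{f\in J_{<e}}(1+\sigma_fx_f)$. By (1), a step of $Q_e$ with weight $1+\beta_e$ is that same step followed by the weight $1+\sigma_ex_e$. Induct along $J$. $\square$

### B.4 The Biases Are Small

Let $\mathcal G$ be the event that $\sum_e\beta_e(\xi)^2\le1/4$ and that $|\sum_{e\in J}\beta_e(\xi)|\le1/4$ for every star prefix $J$. On $\mathcal G$, every $|\beta_e|\le1/2$, and every star prefix has $|\log w_J|\le1/2$.

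**Lemma B.3.** *Let $\hat\beta_e$ be the mean of $\sigma_ex_e$ under $\nu_e(x)$. Then $\mathbb E\beta_e(\xi)^2\le\mathbb E\hat\beta_e^2\le4B/m$, and $\mathbb P(\mathcal G^c)\le C\eta$.*

*Proof.* Apply Lemma B.1 with $U=R_e$ and $D=\binom{R_e}2$, and average over $R_e$. This gives
$$\mathbb E D_{KL}(\nu_e\|\text{uniform})\le(m+1)B.$$
Given $x$ and the set $R_e$, the host pair is uniform among its $\binom{m+1}2$ pairs. Shearer and Pinsker yield $\mathbb E\hat\beta_e^2\le4B/m$. By (K2), $\beta_e=\mathbb E[\hat\beta_e\mid\Lambda,\xi]$. In particular,
$$\mathbb E\sum_e\beta_e(\xi)^2\le2\eta. \tag{3}$$

Fix $a$, and condition on $x$, $s_a$ and the sets $T_c=A_{ac}\cup\{s_c\}$ for $c\ne a$. The hosts $s_c$ are then independent and uniform in the $T_c$. So the $\hat\beta_{ac}$ are independent, with means
$$\theta_c=\sigma_{ac}\,\mathbb E\Big[\frac1m\sum_{u\in T_c}x_{s_au}\ \Big|\ \Pi,\text{ entries outside }y_{ac}\Big].$$
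Jensen and Hoeffding give $\mathbb P(|\theta_c|>1/(8k))\le2\exp(-m/(128k^2))$.

Let $\hat M$ and $M$ be the largest absolute prefix sums of $\hat\beta$ and $\beta$ along $\partial a$. Apply Doob's inequality to the sums of $\hat\beta_{ac}-\theta_c$, and use $\hat M\le k$ when some $|\theta_c|>1/(8k)$. With conditional Jensen for the first inequality, we obtain
$$\mathbb E(M-\tfrac18)_+^2\le\mathbb E(\hat M-\tfrac18)_+^2\le\frac{16kB}m+2k^3\exp\Big(-\frac m{128k^2}\Big)\le\frac{CkB}{m}.$$
Hence $\mathbb P(M>1/4)\le CkB/m$. Sum over $a$, and apply Markov's inequality to (3). $\square$

### B.5 The Kernels Are Stable

**Lemma B.4 (Stability).** *Let $e=ab$, and let $I\subseteq\partial b\setminus\{e\}$ and $J\subseteq\partial a\setminus\{e\}$ be lists. Then*
$$\mathbb E_{IJ}\big[W_{IJ}\,d_e(\xi^I,\xi^{IJ})\big]\le\frac{50B|J|}{r}.$$

*Proof.* Assume $t=|J|\ge1$, as otherwise the left side is zero.

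*Step 1: a chain on graphs.* Let $\Lambda'$ record $s_a$, $s_b$, $A_e$, the private sets of $a$ and $b$, and the sets $T_c=A_{ac}\cup\{s_c\}$ for $c\notin e$. It does not record which node of $T_c$ is the host.

Start from $x^0\sim P_0$. For each $ac\in J$ in turn, redraw $p_a$ and then $y_{ac}$, each from its conditional law given $\Pi$ and all other entries. This produces graphs $x^0,\dots,x^t$. They have the same transcript, and each is uniform given $\Lambda$. Put $X=d_e(\xi(x^0),\xi(x^t))$. The chain depends on the layout only through $\Lambda'$, and by (K2) so does $X$.

Given $\Lambda$, the configurations of this chain follow the kernels $K_{ac}$. Indeed, $p_a$ is fresh at step $ac$. The earlier steps neither use $p_c$ nor change its admissible set. So, given the past configurations, $p_c$ is still uniform on that set and independent of $p_a$.

Lemma B.2 for $I$ and identity (1) for $J$ now give
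$$\mathbb E_{IJ}\big[W_{IJ}\,d_e(\xi^I,\xi^{IJ})\big]=\mathbb E\Big[X\prod_{f\in I\cup J}(1+\sigma_fx^t_f)\Big]. \tag{4}$$
All factors can be evaluated at $x^t$, because entries $x_f$ with $f\in I$ are never redrawn and those with $f\in J$ are redrawn once.

*Step 2: the unweighted expectation.* Fix $r_b$. Consider a random region $R_e$, the $r_b$ private petals of $b$, and a sequence of $r+k-2$ further petals at $a$. All are uniformly random and disjoint apart from their hosts.

Let $K^{(j)}$ be the conditional expectation of $\nu_e$ given these sets, $\Pi$, and all entries outside $p_b$ and the first $j$ further petals. Let $\beta^{(j)}$ be its mean of $\sigma_ex_e$. Both are reverse martingales in $j$.

Let $\mu$ be uniform on the values of $y_e$ with $\chi_v=1$ for all $v\in A_e$. No hidden entry is incident to $A_e$, so $\mu$ is measurable under each conditioning. Define
$$\psi(j)=\mathbb E D_{KL}(K^{(j)}\|\mu)+m\,\mathbb E(\beta^{(j)})^2 .$$
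The chain rule and the orthogonality of martingale increments give
$$\psi(j)-\psi(j+i)=\mathbb E D_{KL}(K^{(j)}\|K^{(j+i)})+m\,\mathbb E(\beta^{(j)}-\beta^{(j+i)})^2\ \ge\ \mathbb E\,d(K^{(j)},K^{(j+i)}).$$
Thus $\psi$ is nonnegative and nonincreasing. By convexity, Lemma B.1 with $U=\{s_a,s_b\}$, and Lemma B.3, we have $\psi(0)\le2B+4B$.

In the actual layout, list the $r_a$ private petals of $a$ and then the $t$ regions in $J$. Given $r_a$ and $r_b$, these have the same law as the first $r_a+t$ petals above. Let $\bar K(x)$ be the conditional expectation of $\nu_e$ given $\Pi$ and the entries outside $p_a$, $p_b$ and the regions in $J$. Since $r_a$ is uniform on $[r]$,
$$\mathbb E\,d\big(K_e(\xi(x)),\bar K(x)\big)\le\mathbb E_{r_b}\,\frac1r\sum_{j=1}^r\big(\psi(j)-\psi(j+t)\big)\le\frac{6Bt}r.$$
The graphs $x^0$ and $x^t$ are uniform and satisfy $\bar K(x^0)=\bar K(x^t)$. The triangle inequality for $\sqrt d$ gives $\mathbb EX\le24Bt/r$.

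*Step 3: averaging over the hosts.* Given $\Lambda'$ and the chain, the hosts $s_c$ with $c\notin e$ are independent and uniform in the $T_c$. The right side of (4) therefore equals $\mathbb E[XZ]$, where $Z=\prod_{c\notin e}Z_c$ and
$$Z_c=\frac1m\sum_{u\in T_c}\big(1+\mathbf 1_{ac\in J}\,\sigma_{ac}x^t_{s_au}\big)\big(1+\mathbf 1_{bc\in I}\,\sigma_{bc}x^t_{s_bu}\big).$$
Given $\Lambda'$, these at most $km$ summands are independent, have mean one, and lie in $[0,4]$. Since $Z\le\exp\sum_c(Z_c-1)$, Hoeffding gives $\mathbb EZ^\lambda\le\exp(2\lambda^2k/m)$ for $\lambda\ge0$. With $\lambda=m/(8k)\ge1$,
$$\mathbb E[Z;Z>2]\le2^{1-\lambda}\,\mathbb EZ^\lambda\le2\exp\Big(-\frac m{20k}\Big)\le\frac{B}{r}.$$
As $X\le1$, we conclude that $\mathbb E[XZ]\le2\,\mathbb EX+B/r\le50Bt/r$. $\square$

### B.6 Comparing Two Runs

**Lemma B.5 (Comparison).** *Let $e_1,\dots,e_T$ be pairs with $T\le m$, and let $(\mathcal H_t)$ be a filtration with $\Lambda$ measurable at time zero. Let the configurations $\zeta_t,\zeta'_t$ and the decreasing events $\mathcal A_t$ be $\mathcal H_{t-1}$-measurable. Suppose that $Y_t$ is adapted with conditional law $Q_{e_t}(\zeta_t)$, and that $1+\beta_{e_t}(\zeta_t)\ge1/9$ on $\mathcal A_t$. Put*
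$$\rho_t=\prod_{s\le t}\frac{Q_{e_s}(\zeta'_s)(Y_s)}{Q_{e_s}(\zeta_s)(Y_s)},\qquad \omega_t=\prod_{s\le t}\frac{1+\beta_{e_s}(\zeta'_s)}{1+\beta_{e_s}(\zeta_s)}.$$
*Then for $0<\delta\le1/2$,*
$$\Pr\big(\exists t:\ \mathcal A_t\text{ holds and }|\log\rho_t|+|\log\omega_t|>\delta\big)\le\frac C{\delta^2}\sum_t\mathbb E\big[d_{e_t}(\zeta_t,\zeta_t');\mathcal A_t\big].$$

*Proof.* Put $d_t=\mathbf 1_{\mathcal A_t}d_{e_t}(\zeta_t,\zeta'_t)$ and $h_t=\mathbf 1_{\mathcal A_t}\operatorname{He}^2(Q_{e_t}(\zeta_t),Q_{e_t}(\zeta'_t))$.

We first check that $h_t\le72d_t$. This is clear if $d_t=1$. Otherwise, apply
$$\Big\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z\|}$$
to the square roots of the measures (1) at $\zeta_t$ and $\zeta_t'$. On $\mathcal A_t$ these satisfy $\|z\|^2\ge1/9$ and $\|z-z'\|^2\le2d_t$. If $z'=0$, the inequality holds with any unit vector in place of $z'/\|z'\|$.

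Let
$$u_t=\mathbf 1_{\mathcal A_t}\Big(\sqrt{Q_{e_t}(\zeta'_t)(Y_t)/Q_{e_t}(\zeta_t)(Y_t)}-1\Big).$$
Then $\mathbb E[u_t\mid\mathcal H_{t-1}]=-h_t/2$ and $\mathbb E[u_t^2\mid\mathcal H_{t-1}]\le h_t$. Fix a small constant $c$. By Markov and Doob, outside an event of probability $C\delta^{-2}\sum_t\mathbb Ed_t$,
$$\sum_td_t\le c\delta^2,\qquad\sum_tu_t^2\le c\delta^2,\qquad\max_t\Big|\sum_{s\le t}(u_s+h_s/2)\Big|\le\frac\delta{16}.$$

Suppose these hold, and that $\mathcal A_t$ holds. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, we get $|\log\rho_t|\le\delta/2$. Every $d_s$ is below one, so Cauchy–Schwarz gives
$$\sum_{s\le t}|\beta_{e_s}(\zeta_s)-\beta_{e_s}(\zeta'_s)|\le\Big(\frac Tm\sum_sd_s\Big)^{1/2}\le\sqrt c\,\delta.$$
The denominators of $\omega_t$ are at least $1/9$, so $|\log\omega_t|\le\delta/2$. $\square$

### B.7 Proof of Theorem 4.1

Call a list $J$ *regular* if $|\log\ell_J|+|\log(W_J/w_J)|\le1/2$. On $\mathcal G$, a regular star prefix satisfies
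$$\ell_J\ge\tfrac12,\qquad\tfrac13\le W_J\le3,\qquad\ell_JW_J\ge\tfrac13. \tag{5}$$

**Step 1: one star.** Let $e\in\partial a$ and $J=(\partial a)_{<e}$. By (5), (2), and Lemma B.4 with an empty first list,
$$\mathbb E\big[d_e(\xi,\xi^J);\ \mathcal G,\ J\text{ regular}\big]\le3\,\mathbb E_J\big[W_Jd_e(\xi,\xi^J)\big]\le CkB/r. \tag{6}$$
Apply Lemma B.5 under $\mathbb P$ along $\partial a$, with $\delta=1/2$. Take $\zeta_t=\xi$, and let $\zeta'_t$ have the first $t-1$ regions replaced. Let $\mathcal A_t$ say that $\mathcal G$ holds and all prefixes of $\partial a$ of length below $t$ are regular. Summing (6) over $e$ and then over $a$ gives
$$\mathbb P(\mathcal G\text{ holds and some star prefix is not regular})\le Ck^3B/r=C\eta. \tag{7}$$

**Step 2: two stars.** Let $\mathcal G_e$ say that $\mathcal G$ holds and every star prefix consisting of pairs before $e$ is regular. We claim that
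$$\mathbb E\big[d_e(\xi,\xi^{\mathcal E_{<e}});\mathcal G_e\big]\le CkB/r. \tag{8}$$

Write $e=ab$, $I=(\partial b)_{<e}$ and $J=(\partial a)_{<e}$. By (K1),
$$d_e(\xi,\xi^{\mathcal E_{<e}})=d_e(\xi,\xi^{IJ})\le2d_e(\xi,\xi^I)+2d_e(\xi^I,\xi^{IJ}).$$
The first term is covered by (6). For the second, assume $J$ is nonempty and define
$$\rho=\prod_{f\in J}\frac{Q_f(\xi^{IJ_{<f}})(Y_f)}{Q_f(\xi^{J_{<f}})(Y_f)},\qquad\omega=\prod_{f\in J}\frac{1+\beta_f(\xi^{IJ_{<f}})}{1+\beta_f(\xi^{J_{<f}})}.$$
Let $\mathcal B$ be the event $|\log\rho|+|\log\omega|>1/2$. On $\mathcal G_e\setminus\mathcal B$,
$$\ell_{IJ}W_{IJ}=(\ell_IW_I)(\ell_JW_J)\rho\omega\ge1/18.$$
By (2) and Lemma B.4, $\mathbb E[d_e(\xi^I,\xi^{IJ});\mathcal G_e\setminus\mathcal B]\le CkB/r$. Since $d_e\le1$, it remains to show $\mathbb P(\mathcal G_e\cap\mathcal B)\le CkB/r$.

Let $J_t$ be the first $t$ pairs of $J$, and put
$$\mathcal A_t=\mathcal G\cap\{1/3\le W_{J_s}\le3\text{ for all }s\le t\}.$$
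By (5) and (2), $\mathbb P(\mathcal G_e\cap\mathcal B)\le2\,\mathbb P_J(\mathcal A_{|J|}\cap\mathcal B)$.

Apply Lemma B.5 under $\mathbb P_J$, with $\Lambda$, $\xi$ and $(Y_f)_{f\notin J}$ revealed at time zero. Take $\zeta_t=\xi^{J_{t-1}}$ and $\zeta'_t=\xi^{IJ_{t-1}}$. The weight $W_{J_t}$ is known before the $t$-th draw, and $W_{J_t}/W_{J_{t-1}}\ge1/9$ on $\mathcal A_t$. So the hypotheses hold.

Let $f=ac$ be the $t$-th pair of $J$. The only pair of $I$ that can meet $f$ is $bc$. If $bc\notin I$, then $d_f(\zeta_t,\zeta'_t)=0$ by (K1).

Otherwise, let $J'$ be $J_{t-1}$ followed by $bc$. No pair of $J_{t-1}$ meets $bc$, so $K_{bc}(\xi)=K_{bc}(\xi^{J_{t-1}})$. Hence $(\Lambda,\xi,(Y_g)_{g\in J'})$ has the same law under $\mathbb P_J$ and $\mathbb P_{J'}$. Also $W_{J'}\ge1/6$ on $\mathcal A_t$. Lemma B.4, applied to the pair $f$ and the lists $J_{t-1}\subseteq\partial a$ and $(bc)\subseteq\partial c$, gives
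$$\mathbb E_J\big[d_f(\zeta_t,\zeta'_t);\mathcal A_t\big]\le6\,\mathbb E_{J'}\big[W_{J'}\,d_f(\xi^{J_{t-1}},\xi^{J'})\big]\le300B/r.$$
There are fewer than $k$ such terms, which proves (8).

**Step 3: the whole pattern.** Put $\delta=\eta^{1/3}$. Apply Lemma B.5 under $\mathbb P$ along $\mathcal E$. At the pair $e$, use the configurations $\xi$ and $\xi^{\mathcal E_{<e}}$ and the event $\mathcal G_e$. By (8), (7) and Lemma B.3,
$$\ell_{\mathcal E}W_{\mathcal E}\ge\exp(-\delta)\,w_{\mathcal E} \tag{9}$$
outside an event of probability $C\eta/\delta^2=C\delta$.

Let $g^+$ be the conditional probability of (9) given $(\Lambda,\xi)$, and put $w^\pm=\prod_e(1\pm\beta_e(\xi))$. Weighting $P_0$ by $\prod_e(1+\sigma_ex_e)$ and averaging over $\Lambda$ gives exactly $P_F$. So for every set $\mathcal T$ of transcripts, Lemma B.2 and (2) yield
$$P_F(\Pi\in\mathcal T)=\mathbb E_{\mathcal E}[W_{\mathcal E};\pi\in\mathcal T]\ge\exp(-\delta)\,\mathbb E[g^+w^+;\pi\in\mathcal T]. \tag{10}$$

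**Step 4: removing the weight.** Repeat Steps 1–3 for the complement of $F$. This leaves $\Lambda$, $\xi$ and the kernels $K_e$ unchanged and negates every $\beta_e$. We obtain (10) for the complement, with $w^-$ and a function $g^-$.

Let $g=\min(g^+,g^-)$. Then $\mathbb Eg\ge1-C\delta$. Taking $\mathcal T$ to contain all transcripts gives $\mathbb E[gw^\pm]\le\exp(\delta)$.

Put $z=\sqrt{w^+w^-}$. Then $1-\sum_e\beta_e^2\le z\le1$, so (3) gives $\mathbb E[1-gz]\le C\delta$. Consequently,
$$\mathbb E\big[g(\sqrt{w^+}-\sqrt{w^-})^2\big]\le2\exp(\delta)-2\,\mathbb E[gz]\le C\delta.$$
We also have $w^+\ge z-|\sqrt{w^+}-\sqrt{w^-}|$. This is immediate if $w^+\ge w^-$. Otherwise $w^+\le1$ and $z-w^+=\sqrt{w^+}(\sqrt{w^-}-\sqrt{w^+})$. By Cauchy–Schwarz,
$$\mathbb E[gw^+;\pi\in\mathcal T]\ge P_0(\Pi\in\mathcal T)-C\sqrt\delta.$$
Together with (10), this shows $P_0(\Pi\in\mathcal T)-P_F(\Pi\in\mathcal T)\le C\eta^{1/6}$ for every $\mathcal T$. Since $\eta\le3k^3B/\sqrt n$, the theorem follows. $\square$

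### B.8 Proofs of the Corollaries

*Proof of Corollary 4.2.* Add a layer in which each node stores one bit, saying whether it is adjacent to all other members of $\hat S$. This raises $\bar H$ by at most $\log2$. Accept if $|\hat S|=k$ and all its members report yes. Under $P_{K_k}$, the test accepts whenever recovery succeeds. Under $P_0$, it accepts only if a $k$-clique exists, which has probability at most $\binom nk2^{-\binom k2}$. Apply Theorem 4.1. $\square$

*Proof of Corollary 5.1.* A protocol is a broadcast GNN whose states are its messages and whose seed contains all its coins. One further bit lets a processor announce the answer, so $\bar H\le Rb+1$. For a network, $\bar H\le Ldb$.

Error at most $1/3$ forces $\operatorname{Adv}(K_k)\ge1/3$, and hence $\bar H+\log n\ge c\sqrt n/k^3$. Since $\sqrt n/k^3\ge n^{3\varepsilon}$, the logarithm is negligible, which proves the first two items. If $\bar H\le n^{o(1)}$, Theorem 4.1 gives $\operatorname{Adv}(K_k)\le n^{-\varepsilon/2+o(1)}$, which proves the third. $\square$
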